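# SHARP MINIMAX RISK FOR MANY-ARMED SOFTMAX BANDITS AT LOW TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner makes $t$ adaptive pulls of $K$ arms with $\sigma^2$-subgaussian rewards and estimates $U=\sum_a e^{r(a)/\tau}$ under relative squared error. Put $x=K\sigma^2/(t\tau^2)$. Let $K\to\infty$, with $\tau\log K\sqrt{\log\log K}=o(\sigma)$. We determine the minimax risk up to a factor $1+o(1)$ whenever $x\to0$ or $x\to\infty$. The classical value $\sigma^2/(t\tau^2)$ is correct for $x\to0$. For $1\ll x\le\log K$ the risk is $e^{x/2}/(4K)$. For $x\ge\log K$ it is $\frac14\theta^\theta(2-\theta)^{2-\theta}K^{-\theta/2}$, where $\theta=(\log K)/x$. When $x$ has a finite positive limit, we find the order of the risk and show that the classical constant is unattainable. The same results hold at the root of a deterministic search tree with $K$ noisy leaves.

## FIELD

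This work concerns the statistical limits of softmax value estimation in bandits and Monte Carlo tree search.

## BACKGROUND

Maximum entropy tree search is built on the stochastic softmax bandit of Xiao et al. [1, 2]. For a fixed instance and $t\to\infty$, they identify $\sigma^2U^2/(t\tau^2)$ as the optimal mean squared error for $U$. Their algorithm E2W attains it by making the sampling frequencies converge to the softmax policy, which they also show to be necessary.

Planning calls for a different limit. A search tree has many leaves. The temperature must also be small, because the softmax value can exceed the best mean by $\tau\log K$. This raises two questions: how large must the budget be before the fixed-instance formula holds uniformly, and what replaces it before then?

Planners for regularized Markov decision processes have finite-sample upper bounds [3, 4], as do bandit methods for evaluating smooth functions of the means [5]. The closest two-sided results that we know concern other functionals. Wang et al. [6] treat means, quantiles and maxima of a population of arms, up to constant or logarithmic factors in the budget. Lee and Valiant [7] estimate the fraction of positive coins, up to constant factors in the budget, by abandoning unpromising coins early. In the present problem the budget appears in an exponent, so even its sharp leading constant would not determine the order of the risk.

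## SUMMARY

Under the low-temperature condition of the abstract, the minimax relative risk is as follows.

| Range of $x=K\sigma^2/(t\tau^2)$ | Minimax risk |
|---|---|
| $x\to0$ | $(1+o(1))\,x/K$ |
| $x\to x_0\in(0,\infty)$ | of order $1/K$, with a constant strictly above $x_0$ |
| $x\to\infty$, $x\le\log K$ | $(1+o(1))\,e^{x/2}/(4K)$ |
| $x\ge\log K$, $\theta=(\log K)/x$ | $(1+o(1))\,\frac14\theta^\theta(2-\theta)^{2-\theta}K^{-\theta/2}$ |

The lower bounds hold for Gaussian rewards at every temperature. The upper bounds allow unknown subgaussian laws that differ between arms.

In the third row, away from its upper end, optimal sampling is far from the softmax policy. On the hardest instances, arms that carry half of the softmax mass must receive almost all the pulls.

## DETAILED DESCRIPTION

### The softmax bandit

Arm $a$ returns independent rewards from a $\sigma^2$-subgaussian law with mean $r(a)\in\mathbb R$. An algorithm knows $K,t,\sigma,\tau$, may randomize, makes at most $t$ pulls, and returns $\hat U$. The softmax value is $\tau\log U$, and the softmax policy is $\pi_a=e^{r(a)/\tau}/U$. We use the error criterion of [1, 2], divided by $U^2$:

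$$\mathcal R=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac{\mathbb E(\hat U-U)^2}{U^2}.$$

The estimate $0$ shows that $\mathcal R\le1$. All limits are as $K\to\infty$, and $t,\sigma,\tau$ may depend on $K$. Define

$$x=\frac{K\sigma^2}{t\tau^2},\qquad L=\log K,\qquad h=\min(x,L),\qquad \theta=\frac hx,$$

$$M=K^{-\theta}e^{\theta h/2}=\frac{e^{h-\theta h/2}}K,\qquad \kappa(\theta)=\frac{\theta^\theta(2-\theta)^{2-\theta}}4,\qquad \Phi=\kappa(\theta)M .$$

The two expressions for $M$ agree because $\theta=1$ or $h=L$. The quantity $\Phi$ is the formula in the last two rows of the table. Note that $\frac14\le\kappa\le1$ and $\Phi\ge e^{h/2}/(4K)$.

**Theorem 1.** *The following hold at every temperature, even if all rewards are Gaussian with variance $\sigma^2$.*

*(a) $\mathcal R\ge1-e^{-x/K}$.*

*(b) If $x\to x_0\in(0,\infty)$, then $\liminf K\mathcal R/x>1$.*

*(c) If $x\to\infty$, then $\mathcal R\ge(1-o(1))\Phi$.*

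The idea of (c) is to hide about $Ke^{-g}$ arms at height $\tau g$ above the rest. Each is overlooked with probability about $e^{-g^2/2x}$, which leaves a relative variance of order $e^{g-g^2/2x}/K$. The worst height is $g=x$ until $x$ reaches $\log K$. From then on a single hidden arm is worst.

### A matching algorithm

From here on, divide all rewards by $\tau$, and write $r_a=r(a)/\tau$ and $\Delta=\tau^2/\sigma^2$. Say that a pull takes *time* $\Delta$, so that the budget is time $K/x$. Positive multiples of $\Delta$ are *grid times*.

For a fresh run of pulls of arm $a$, let $S(s)$ be $\Delta$ times the sum of the rewards received by time $s$. Then $S(s)-r_as$ is $s$-subgaussian.

**Test$(a,\mu)$.** Start a fresh run. *Reject* at the first grid time $s\le2/h$ at which

$$S(s)\le(\mu+h/2)s-\theta/2 .$$

If there is no such time, *pass*. The *charge* $C(\mu)$ is the rejection time, or $4h$ after a pass. One run observed up to time $2/h$ determines $C(\mu)$ for every $\mu$, and $C$ is nonincreasing and right-continuous.

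**Refine$(\omega,s_0,T)$.** The inputs are weights $\omega_a\ge0$, a grid time $s_0$, and $T>0$. Only arms with $\omega_a>0$ are pulled. Sample each for time $s_0$, obtaining an empirical mean $Y_a$, and put

$$T_a=s_0+T\,\frac{\omega_ae^{Y_a}}{\sum_b\omega_be^{Y_b}} .$$

Draw $N_a\sim\mathrm{Poisson}(T_a/\Delta)$ fresh rewards $X_{a,i}$ and return

$$\sum_a\omega_aZ_a,\qquad Z_a=e^{Y_a}\prod_{i=1}^{N_a}\Big(1+\frac{\Delta(X_{a,i}-Y_a)}{T_a}\Big).$$

For bounded $x$ we use Refine with all weights equal to one. For large $x$ we first construct weights that have mean one and are mostly zero.

```
Screen and Reweight
1:  m = ⌈h⌉,  q = h^(-3),  ζ = h^(-5/2).
2:  Draw ⌈qK⌉ arms uniformly with replacement. Observe a fresh run
    of each up to time 2/h. Let ĉ(μ) be their average charge.
3:  Let μ̂ be the least μ with ĉ(μ) ≤ 1/x − ζ.
4:  for each arm a do
5:      ω_a = 0.
6:      if Test(a, μ̂) passes then
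7:          Run m series of Test(a, μ̂). Each series ends at its first
            pass or after m tests. Add the mean series length to ω_a.
8:      Draw J_a ~ Bernoulli(q).
9:      if J_a = 1 and m further tests all reject then add 1/q to ω_a.
10: end for
11: Let s_0 be the first grid time ≥ 1.
12: Return (1 − Φ) · Refine(ω, s_0, qK).
```

If the budget runs out, or $\hat\mu$ does not exist, the algorithm returns $0$.

The components have classical sources. Test is a truncated one-sided form of Wald's sequential test [8], used for sparse screening in [9]. Inverse-probability weighting is due to Horvitz and Thompson [10]. Estimating a partition function from its large terms and a random sample of the others appears in [11]. The variable $Z_a$ is the Poisson estimator (see [12]), and Refine follows the softmax allocation of [1, 2].

**Theorem 2.** *Assume*

$$\tau^2(\log K)^2\log\log K=o(\sigma^2).\tag{A}$$

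*(a) If $x\to0$, then $\mathcal R\le(1+o(1))x/K$.*

*(b) If $x\to x_0\in(0,\infty)$, then $\mathcal R=O(1/K)$.*

*(c) If $x\to\infty$, then $\mathcal R\le(1+o(1))\Phi$.*

**Corollary.** *Assume (A).*

*(i) Among budgets with $\sigma^2/(t\tau^2)\to0$, we have $\mathcal R\sim\sigma^2/(t\tau^2)$ if and only if $t\tau^2/(K\sigma^2)\to\infty$.*

*(ii) If $K^{-1}\ll\rho\ll K^{-1/2}$, the least budget with $\mathcal R\le\rho$ is*

$$t=\frac{K\sigma^2}{2\tau^2\,(\log(4K\rho)+o(1))}.$$

*(iii) If $t\sim cK\sigma^2/(\tau\log K)^2$ for a fixed $c>0$, then $\mathcal R\to e^{-c/2}$.*

The next theorem shows that the softmax allocation stops being optimal.

**Theorem 3.** *Let $x\to\infty$ and $L-x\to\infty$. Give the arms Gaussian rewards of variance $\sigma^2$. Draw the means independently, with $r(a)=\tau x$ with probability $1/(1+e^x)$ and $r(a)=0$ otherwise. Then the softmax mass of the zero arms tends to $1/2$ in probability. An algorithm that makes $\alpha t$ pulls of these arms in expectation has worst-case risk at least*

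$$(1-o(1))\,e^{(1-\alpha)x/2}\,\Phi .$$

*Under (A), every asymptotically minimax algorithm therefore has $\alpha=1-o(1/x)$.*

### Search trees

Consider a known finite tree with deterministic transitions and known edge rewards. Each of its $K$ leaves has an unknown real mean. A simulation selects a leaf and returns a $\sigma^2$-subgaussian evaluation. Let $V^*_{\rm sft}$ be the root value under softmax backups.

**Theorem 4.** *The minimax relative squared error for $\exp(V^*_{\rm sft}/\tau)$ after $t$ simulations equals $\mathcal R$. In particular, for branching factor $k$ and depth $D$, condition (A) with $K=k^D\to\infty$ and a budget*

$$t\sim\frac{c\,k^D\sigma^2}{(\tau D\log k)^2},\qquad c>0\text{ fixed},$$

*give the limiting risk $e^{-c/2}$.*

## REFERENCES

[1] C. Xiao and R. Huang. System and method for tree-based machine learning. US Patent 11,593,693 B2, 2023.

[2] C. Xiao, R. Huang, J. Mei, D. Schuurmans, and M. Müller. Maximum entropy Monte-Carlo planning. *NeurIPS*, 2019.

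[3] J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[4] M. Meunier, C. Reisinger, and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.

[5] T. Baharav, G. Cheng, M. Pilanci, and D. Tse. Approximate function evaluation via multi-armed bandits. *AISTATS*, 2022.

[6] Y. Wang, T. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

[7] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[8] A. Wald. *Sequential Analysis*. Wiley, 1947.

[9] M. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 2014.

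[10] D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[11] S. Mussmann, D. Levy, and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. *UAI*, 2017.

[12] A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

[13] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.

[14] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A. Proofs for the Bandit Problem

In the lower bounds, rewards are Gaussian and $\rho$ denotes the worst-case risk of a given algorithm. Averaging $\mathbb E_r(\hat U-U)^2\le\rho U^2$ over any prior gives

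$$\rho\ \ge\ \frac{\mathbb E\,\mathrm{Var}(U\mid\text{data})}{\mathbb EU^2}.\tag{1}$$

The inequality remains true if more information is added to the data.

**Lemma 1.** *Let $r_a=gB_a$, where $g>0$ and the $B_a$ are independent Bernoulli$(p)$. Suppose the expected time spent on arms with $B_a=0$ is $\alpha K/x$. Then*

$$\rho\ge\frac{p(1-p)(e^g-1)^2}{K(1+p(e^g-1))^2+p(1-p)(e^g-1)^2}\,\exp\Big(-\frac{\alpha g^2}{2x(1-p)}\Big).\tag{2}$$

*For $p=1/(1+e^g)$ this reads*

$$\rho\ge\frac{\sinh^2(g/2)}{K+\sinh^2(g/2)}\exp\Big(-\frac{\alpha g^2(1+e^{-g})}{2x}\Big).\tag{3}$$

*Proof.* Let $s_a$ be the time spent on arm $a$, and let $\Lambda_a=\exp(gS_a(s_a)-g^2s_a/2)$. The action probabilities cancel in Bayes' formula. Hence the $B_a$ are independent given the data, with posterior means

$$\hat p_a=\frac{p\Lambda_a}{1-p+p\Lambda_a}.$$

Write $\mathbb E_a$ for expectation given $B_a=0$. Optional stopping gives $\mathbb E_a\Lambda_a=1$ and $\mathbb E_a\log\Lambda_a=-g^2\mathbb E_as_a/2$. Jensen's inequality gives $\mathbb E_a\log(1-p+p\Lambda_a)\le0$, and then

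$$\mathbb E[\hat p_a(1-\hat p_a)]=(1-p)\,\mathbb E_a\hat p_a\ge(1-p)\,e^{\mathbb E_a\log\hat p_a}\ge p(1-p)\,e^{-g^2\mathbb E_as_a/2}.$$

The average of $\mathbb E_as_a$ over the arms is $\alpha/(x(1-p))$. Convexity therefore yields

$$\mathbb E\,\mathrm{Var}(U\mid\text{data})\ge Kp(1-p)(e^g-1)^2\exp\Big(-\frac{\alpha g^2}{2x(1-p)}\Big).$$

Now apply (1) with $U=K+(e^g-1)\sum_aB_a$. ∎

### A.1 Proof of Theorem 1

We may assume that the algorithm uses its whole budget. If $G$ is Gaussian with variance $v$, then

$$\mathrm{Var}(e^G)=(1-e^{-v})\,\mathbb Ee^{2G}.\tag{4}$$

**Part (a).** Give all arms a common mean drawn from $N(0,v)$. Its posterior is Gaussian with variance $(K/x+1/v)^{-1}$. Apply (1) and (4), and let $v\to\infty$.

**Part (b).** It suffices to treat algorithms with $\rho\le2x/K$. Fix $g_0$ large in terms of $x_0$, and put $p=e^{-g_0/2}$.

For $|g-g_0|\le1$ and large $K$, the first factor in (2) is at least $1/(2Kp)$. So the fraction $\alpha=\alpha(g)$ in Lemma 1 satisfies

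$$\alpha(g)\ge\frac{2x(1-p)\,(g_0/2-\log4x)}{g^2}\ge\frac{x_0}{2g_0}.$$

Now draw $g\sim N(g_0,K^{-1/2})$ independently of the $B_a$. Let $n=\sum_aB_a$, and let $T_1$ be the time spent on arms with $B_a=1$. Then

$$\mathbb ET_1\le\Big(1-\frac{x_0}{2g_0}+o(1)\Big)\frac Kx .$$

Given the data and all the $B_a$, the law of $g$ is Gaussian with variance $v=(T_1+\sqrt K)^{-1}\le K^{-1/2}$. By (1) and (4),

$$\rho\,\mathbb EU^2\ge\mathbb E\big[n^2e^{2g}(1-e^{-v})\big].$$

On an event $E$ of probability $1-o(1)$ we have $ne^g\ge(1-o(1))Kpe^{g_0}$. Cauchy–Schwarz gives $\mathbb E[v\mathbf 1_E]\ge\mathbb P(E)^2/(\mathbb ET_1+\sqrt K)$. Also $\mathbb EU^2\sim K^2(1-p+pe^{g_0})^2$. Together these imply

$$\liminf\frac{K\rho}x\ge\frac{(1-e^{-g_0/2})^2}{1-x_0/(2g_0)},$$

which exceeds $1$ when $g_0$ is large.

**Part (c), $x\le L$.** Apply (3) with $\alpha\le1$ and $g=x-x^{1/4}$. Here $g\to\infty$, $e^g/K\to0$, and $g^2e^{-g}/x\to0$. Hence

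$$\rho\ge(1-o(1))\frac{e^{g-g^2/2x}}{4K}=(1-o(1))\frac{e^{x/2}}{4K}.$$

**Part (c), $x>L$.** This is a constrained-risk argument in the style of [13]. We may assume $\rho\le\Phi\le e^{-\theta L/2}$. Put

$$z=\frac{2-\theta}\theta,\qquad g=\log(1+Kz).$$

Let $\mathbb P_0$ be the law when all means are zero, so that $U=K$. Choose an arm whose expected time under $\mathbb P_0$ is at most $1/x$. Let $\mathbb P_1$ be the law after that arm's mean is raised to $g$, so that $U=K(1+z)$.

The divergence between two bandit transcripts is the sum of the per-pull divergences weighted by expected pull counts [14, Lemma 15.1]. Since $1\le z\le2x$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le D:=\frac{g^2}{2x}=\frac{\theta L}2+\theta\log z+o(1).$$

Fix $\epsilon\in(0,1)$, and let $E=\{\hat U\le K(1+\epsilon z)\}$ and $\delta=\mathbb P_0(E^c)$. By Markov's inequality and $z\ge1/\theta$,

$$\delta\le\frac{\rho}{(\epsilon z)^2}\le\frac{\theta^2e^{-\theta L/2}}{\epsilon^2}.$$

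Because $\theta\log z\le1$, it follows that $(1+D)\delta=O(L^{-2})$. Let $H_2$ be the binary entropy. Data processing gives

$$(1-\delta)\log\frac1{\mathbb P_1(E)}\le D+H_2(\delta),$$

so $\mathbb P_1(E)\ge(1-o(1))e^{-D}$. On $E$, the relative error under $\mathbb P_1$ is at least $(1-\epsilon)z/(1+z)$. Therefore

$$\rho\ge(1-o(1))(1-\epsilon)^2\Big(\frac z{1+z}\Big)^2z^{-\theta}e^{-\theta L/2}=(1-o(1))(1-\epsilon)^2\,\Phi .$$

Let $\epsilon\downarrow0$. ∎

### A.2 Concentration of the Time Used

In this subsection assume (A), $x\to\infty$, and that $\theta h$ is bounded away from zero. Then $h\to\infty$, $1/\theta=O(h)$, and $1/x=\theta/h=\Omega(h^{-2})$. Condition (A) gives $\Delta h^2\log h\to0$, and hence

$$\Delta=o(h^{-2}),\qquad\sqrt{\Delta\log\frac4{h\Delta}}=o(h^{-1}).\tag{5}$$

Adding a constant to all rewards does not change the algorithm's relative error, so we normalize $U=K$. Call an arm *low* if $r_a\le h/16$, and let $w$ be the softmax mass of the low arms. Fix $\epsilon\in(0,1)$ and define

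$$\mu_0=\log(w+\epsilon)+\epsilon/\theta .$$

These quantities appear only in the analysis. All estimates below are uniform over instances.

**Lemma 2.** *Run Screen and Reweight with no budget limit. With probability $1-O(h^{10}/K)$, we have $\hat\mu\le\mu_0$ and the total time is at most $K/x$.*

*Proof.* Let $c(\mu)$ be the expected charge of a uniformly chosen arm.

*Step 1: the charge at $\mu_0$.* For a low arm, put

$$v_a=r_a-\log(w+\epsilon),\qquad b_0=h/2+\epsilon/\theta,\qquad b_a=b_0-v_a .$$

For large $K$ we have $v_a\le h/8$, so $b_a\ge3h/8$. The walk $W(s)=(\mu_0+h/2)s-S(s)$ has drift $b_a$, and the test rejects when $W\ge\theta/2$.

Let $\nu$ be the time at which the test ends. Then $W(\nu)$ is at most $\theta/2$ plus the last increment. There are at most $2/(h\Delta)$ increments, and each is $\Delta$-subgaussian about its mean $b_a\Delta$. Wald's identity and the bound on the expected maximum of subgaussian variables give

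$$b_a\,\mathbb E\nu\le\frac\theta2+b_a\Delta+\sqrt{2\Delta\log\frac4{h\Delta}} .$$

By (5), $\mathbb E\nu\le\theta/(2b_a)+o(h^{-2})$.

Let $s_1$ be the last grid time not exceeding $2/h$. Then $\mathbb EW(s_1)\ge3/4-o(1)$, while a pass requires $W(s_1)<1/2$. So a low arm passes with probability at most $e^{-h/100}$. At most $Ke^{-h/16}$ arms are not low. These two cases together add $o(h^{-2})$ to $c(\mu_0)$.

We have $K^{-1}\sum_{\rm low}e^{v_a}=w/(w+\epsilon)\le1$. Lemma 6 therefore gives

$$\frac1K\sum_{\rm low}\frac1{b_0-v_a}\le\frac1{Kb_0}\sum_{\rm low}\Big(1-\frac1{b_0}+\frac{e^{v_a}}{b_0}\Big)\le\frac1{b_0}.$$

Since $b_0=O(h)$ and $\zeta=h^{-5/2}$, for large $K$

$$c(\mu_0)\le\frac\theta{2b_0}+o(h^{-2})=\frac1x-\frac\epsilon{hb_0}+o(h^{-2})\le\frac1x-2\zeta .$$

*Step 2: calibration.* Both $c$ and $\hat c$ are right-continuous and decrease from $4h$ to $\Delta$. Thus $\hat\mu$ exists for large $K$, and so does

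$$\mu_*=\min\{\mu:c(\mu)\le1/x-\zeta/2\}.$$

The left limit satisfies $c(\mu_*-)\ge1/x-\zeta/2$.

Each of $\hat c(\mu_0)$ and $\hat c(\mu_*-)$ is an average of at least $Kh^{-3}$ independent variables in $[0,4h]$. By Chebyshev's inequality, with probability $1-O(h^{10}/K)$ both differ from their means by less than $\zeta/2$. On that event $\mu_*\le\hat\mu\le\mu_0$, and so $c(\hat\mu)\le1/x-\zeta/2$.

*Step 3: total time.* Refine uses time $2s_0\le4$ for each arm of positive weight, plus $qK$, plus a centered Poisson term $\Xi$ with $\mathbb E\Xi^2\le3K$.

If the first test of an arm passes, lines 6–7 take time at most $2(1+m^2)/h\le4h-4$. Line 9 takes time at most $3J_a$. Let $C_a$ be the charge of the first test of arm $a$. The total time, including calibration, is at most

$$2qK+\sum_a(C_a+7J_a)+\Xi .$$

Given a value $\hat\mu\ge\mu_*$, this has variance $O(Kh^2)$ and mean at most

$$K(1/x-\zeta/2+9q)\le K/x-K\zeta/4.$$

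It therefore exceeds $K/x$ with probability $O(h^7/K)$. ∎

### A.3 Proof of Theorem 2

**Parts (a) and (b).** Use Refine with all weights equal to one and

$$T=(1-t^{-1/3})K/x-2Ks_0 .$$

Let $s_0$ be the first grid time at least $x^{-1/2}$ in (a), and at least $1/(4x)$ in (b). Since $\Delta\to0$, Lemma 3 bounds the relative variance by $(1+o(1))x/K$ and $O(1/K)$ respectively.

The number of pulls is a constant plus a Poisson variable, and has mean $t-t^{2/3}$. It exceeds $t$ with probability at most $e^{-t^{1/3}/3}$. This is $o(x/K)$, because $t\to\infty$ and $x/K=1/(t\Delta)$. On that event we return $0$ and incur loss $1$.

**Part (c).** Pass to a subsequence along which $\theta h$ converges in $[0,\infty]$. If the limit is $0$, then $\Phi\to1$ and the estimate $0$ suffices. Otherwise A.2 applies, and $\Phi\to\phi$ for some $\phi\in[0,1)$. Choose $\epsilon$ with $e^{2\epsilon}\phi<1$.

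*Step 1: reduction to the weights.* Let $\tilde U$ be the output of Refine when there is no budget limit. Given $\hat\mu$, the weights are independent. Lemma 4 gives $\mathbb E\omega_a=1$ and $\mathrm{Var}\,\omega_a\le2h^3$. Put

$$v=\sum_a\pi_a^2\,\mathrm{Var}(\omega_a\mid\hat\mu)\le2h^3 .$$

By Lemma 3, $\tilde U$ is unbiased given $\hat\mu$, with relative variance at most

$$v+O\big((1+v)h^3/K\big)=v+O(h^6/K).$$

Every term of the form $h^{O(1)}/K$ is $o(\Phi)$. By Lemma 2, the event $\hat\mu>\mu_0$ and the event that the budget runs out thus contribute $o(\Phi)$ to the risk. It remains to bound $v$ when $\hat\mu\le\mu_0$.

*Step 2: rejection probabilities.* Arms with $\pi_a\le Mh^{-4}$ contribute at most $2M/h=o(\Phi)$ to $v$. Call the other arms *heavy*. They satisfy

$$r_a>h-\theta h/2-4\log h .\tag{6}$$

For large $K$ no heavy arm is low, so the heavy arms have total mass at most $1-w$.

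Let $d_a$ be the rejection probability of Test$(a,\hat\mu)$. It is at most that of Test$(a,\mu_0)$, so Lemma 5 gives

$$d_a\le\exp\{-\theta(r_a-\mu_0-h/2)\}.\tag{7}$$

On $[0,2/h]$, the rejection line lies below the line $(\mu_0+h/2-\theta h/8)s-\theta/4$. Applying Lemma 5 to the latter gives

$$d_a\le\exp\{-\tfrac\theta2(r_a-\mu_0-h/2+\theta h/8)\}.\tag{8}$$

Note that $e^{\theta\mu_0}=e^\epsilon(w+\epsilon)^\theta\le e^{2\epsilon}$. For heavy arms there are two cases.

- If $\theta h\to\infty$, then $\phi=0$. By (6) and (8), $d_a\le e^\epsilon\exp\{-\frac\theta2(h/8-4\log h)\}\to0$.
- If $\theta h$ has a finite limit, then $\theta=O(1/h)$ and $e^{-\theta h/2}\to\phi$. By (6) and (7), $d_a\le e^{2\epsilon}\phi+o(1)$.

In both cases $d_a$ is bounded away from $1$, so $d_a^{m-1}/q\to0$ uniformly. Lemma 4 now gives, for heavy arms,

$$\mathrm{Var}(\omega_a\mid\hat\mu)\le\frac{(1+o(1))\,d_a}{1-e^{2\epsilon}\phi}.$$

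*Step 3: the constant.* Use (7), $e^{r_a}=K\pi_a$, and $2-\theta\ge1$:

$$\sum_{\rm heavy}\pi_a^2d_a\le Me^{\theta\mu_0}\sum_{\rm heavy}\pi_a^{2-\theta}\le Me^\epsilon(w+\epsilon)^\theta(1-w)^{2-\theta}\le e^\epsilon(1+\epsilon)^2\,\Phi .$$

The last step is the weighted arithmetic–geometric mean inequality.

The output $(1-\Phi)\tilde U$ has squared relative bias $\Phi^2$. Its variance is $(1-\Phi)^2$ times that of $\tilde U$. Hence

$$\limsup\frac{\mathcal R}\Phi\le\phi+(1-\phi)^2\,\frac{e^\epsilon(1+\epsilon)^2}{1-e^{2\epsilon}\phi}.$$

The right side tends to $1$ as $\epsilon\downarrow0$. ∎

### A.4 Proofs of the Corollary and Theorem 3

For (i), sufficiency follows from part (a) of both theorems. For necessity, pass to a subsequence on which $x$ converges in $(0,\infty]$. Theorem 1(b) excludes a finite limit. If $x\to\infty$ with $x=o(K)$, then $K\Phi/x\to\infty$. This follows from $\Phi\ge e^{h/2}/(4K)$ when $x\le L^2$, and from $\Phi\ge e^{-1/2}/4$ when $x\ge L^2$.

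For (ii), invert $\mathcal R\sim e^{x/2}/(4K)$. This is valid because $\mathcal R$ is nonincreasing in $t$, and one more pull changes $x$ by $o(1)$. For (iii), $\theta\to0$ and $\theta L\to c$. ∎

In Theorem 3, the number of raised arms is $(1+o(1))Ke^{-x}$ in probability, because $Ke^{-x}\to\infty$. This gives the statement about softmax mass. The risk bound is (3) with $g=x$. The last assertion follows by comparison with Theorem 2(c). ∎

### A.5 Technical Lemmas

**Lemma 3.** *Suppose $\gamma=4\Delta(1+s_0)/s_0^2<1$. Then Refine is unbiased for $U_\omega=\sum_a\omega_ae^{r_a}$, and its variance is at most $e^{3/s_0}(1-\gamma)^{-1/4}\,U_\omega^2/T$.*

*Proof.* For $N\sim\mathrm{Poisson}(\lambda)$ and independent copies $X_i$ of $X$,

$$\mathbb E\prod_{i\le N}f(X_i)=\exp\{\lambda(\mathbb Ef(X)-1)\}.$$

Put $\xi_a=Y_a-r_a$ and $A_a=1+\Delta\xi_a^2$. A reward has variance at most $1/\Delta$. Given all the $Y_a$, the $Z_a$ are therefore independent, with mean $e^{r_a}$ and variance at most

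$$e^{2r_a}\big(e^{A_a/T_a}-1\big)\le e^{2r_a}A_ae^{A_a/s_0}/T_a .$$

By the definition of $T_a$, the total variance is at most

$$\frac1T\sum_{a,b}\omega_a\omega_b\,e^{r_a+r_b}\,\mathbb E\big[A_ae^{A_a/s_0}e^{\xi_b-\xi_a}\big].$$

Here $A_ae^{A_a/s_0}\le\exp\{1/s_0+\Delta(1+1/s_0)\xi_a^2\}$. The $\xi_a$ are independent and $(1/s_0)$-subgaussian, so

$$\mathbb Ee^{2\Delta(1+1/s_0)\xi_a^2}\le(1-\gamma)^{-1/2},\qquad\mathbb Ee^{2(\xi_b-\xi_a)}\le e^{4/s_0}.$$

Cauchy–Schwarz completes the proof. ∎

**Lemma 4.** *Suppose each test of an arm rejects with probability $d$. Its weight satisfies $\mathbb E\omega=1$ and*

$$\mathrm{Var}\,\omega\le\min\Big\{m+1,\ \Big(1+\frac1m\Big)\frac d{1-d}\Big\}+\frac{d^m}q .$$

*Proof.* Let $G\le m$ be the length of one series. Then $(1-d)\,\mathbb EG=1-d^m$. The contribution of lines 6–7 has mean $1-d^m$ and variance

$$d(1-d)(\mathbb EG)^2+(1-d)\,\mathrm{Var}(G)/m .$$

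This is at most $m+1$, since $G\le m$ and $(1-d)\mathbb EG\le1$. Truncating a geometric variable increases neither its mean nor its variance. Thus $\mathbb EG\le1/(1-d)$ and $\mathrm{Var}\,G\le d/(1-d)^2$, which gives the other bound.

Line 9 contributes an independent term with mean $d^m$ and variance at most $d^m/q$. ∎

**Lemma 5.** *For $u>0$ and $b\in\mathbb R$, the probability that $S(s)\le bs-u$ at some grid time is at most $e^{-2u(r_a-b)}$.*

*Proof.* We may assume $\lambda=2(r_a-b)>0$. The process

$$\exp\{-\lambda(S(s)-r_as)-\lambda^2s/2\}=\exp\{-\lambda(S(s)-bs)\}$$

is a nonnegative supermartingale that starts at $1$. It reaches $e^{\lambda u}$ with probability at most $e^{-\lambda u}$. ∎

**Lemma 6.** *If $b\ge4$ and $v\le b/2$, then*

$$\frac1{b-v}\le\frac1b\Big(1+\frac{e^v-1}b\Big).$$

*Proof.* The claim is equivalent to $v/(1-v/b)\le e^v-1$. For $v\ge0$, the left side is at most $v+2v^2/b\le v+v^2/2$. For $v<0$, it is at most $v/(1-v/2)$. That quantity is at most $e^v-1$ because $\tanh(|v|/2)\le|v|/2$. ∎

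## B. Proof for Trees

*Proof of Theorem 4.* Let $R(s,a)$ be the reward on an edge and $s_a$ the corresponding child. The softmax backup can be written

$$e^{V^*_{\rm sft}(s)/\tau}=\sum_ae^{R(s,a)/\tau}\,e^{V^*_{\rm sft}(s_a)/\tau}.$$

By induction, the exponentiated root value is $\sum_\ell e^{r(\ell)/\tau}$, where $r(\ell)$ is the mean of leaf $\ell$ plus the known rewards on its path. After this known shift, a simulation of $\ell$ is a pull of an arm with mean $r(\ell)$. Every $K$-armed instance arises in this way. The two minimax problems therefore coincide, and the stated limit is Corollary (iii). ∎

## SCOPE OF THE CLAIMS

1. Under (A), the minimax risk is determined up to $1+o(1)$ when $x\to0$ or $x\to\infty$. The exact constant for $x\to x_0\in(0,\infty)$ is not determined here.
2. The loss is the relative squared error for $U$. No sharp constant is claimed for the squared error of $\tau\log U$.
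3. The supremum is over all real means. If $x\to\infty$, $x\le K$ and $2\tau\log K\le1$, the hard instances have their means in $[0,1]$ for large $K$. In that case, under (A), the formula $\mathcal R\sim\Phi$ also holds for the bounded class used in [1, 2].
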